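# Markov Equivalence Classes of CStrees: Universality and Sharp Lower Bounds for Counting and Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the theory of Markov equivalence for DAGs extends to the CStrees of Duarte and Solus. The causal orders in an equivalence class are the solutions of constraints of the forms "$b$ precedes $a$" and "$b$ precedes $a$ or $c$". We show that every satisfiable system of such constraints on $n$ variables occurs, using $O(\log n)$ auxiliary variables. The construction shows that the generalized Verma–Pearl criterion stated by Duarte and Solus is not necessary for equivalence: it can split one class on $p$ variables into $(p!)^{1-o(1)}$ parts.

We then prove lower bounds for binary CStrees whose stages fix at most two variables, counting one member of a class for each causal order. For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish classes with at most $(p!)^{\varepsilon}$ members from classes with at least $(p!)^{1-\varepsilon}$. Unconditionally, the random walk by adjacent transpositions can need $(p!)^{1/2-\varepsilon}$ steps to mix. We show that it never needs more than $O(p^5\sqrt{p!})$.

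## 1. Introduction

We investigate how complicated the set of causal explanations of a single context-specific model can be. Let $X=(X_v)_{v\in V}$ be a vector of $p$ categorical variables. The model of a directed acyclic graph (DAG) on $V$ consists of the distributions satisfying

$$P(x)=\prod_{v\in V}P(x_v\mid x_{\mathrm{pa}(v)}).\tag{1}$$

DAGs with the same model are *Markov equivalent*, so conclusions drawn from observational data concern an entire equivalence class. For DAGs these classes are well understood. Their members share a skeleton and v-structures [22], one essential graph describes the class [2], and the class can be counted and sampled uniformly in polynomial time [23].

Duarte and Solus [8] introduced *CStrees*, in which the conditioning sets in (1) may vary with the outcome $x$. They state a generalization of the skeleton and v-structure criterion, and one may hope that the rest of the DAG theory follows. The next example shows the basic obstruction.

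**Example 1.1.** Let $X_1\in\{0,1\}$ record which of two clinics a patient attends. Let $X_3$ be a binary treatment and let $X_2,X_4$ be binary symptoms. Suppose that treatment is associated with a different symptom at each clinic:

$$X_{2,3}\perp X_4\mid X_1=0,\qquad X_2\perp X_{3,4}\mid X_1=1.$$

The edge $2-3$ is present only at the first clinic, and the edge $3-4$ only at the second. Each can be reversed without regard to the other. Hence $2\to3\to4$ and $2\to3\leftarrow4$ explain the same model, which cannot happen for DAGs.

Different contexts thus impose separate constraints on one causal order. In this paper we determine what these constraints can express, and use the answer to prove lower bounds.

A class of CStrees has at most $p!$ members, one for each causal order. Our main result, Theorem 4.2, says that unless P = NP, no polynomial-time estimate of this number is substantially better in the worst case than the constant guess $\sqrt{p!}$. It is also NP-hard to tell whether an edge has a given direction in almost all or almost none of the members. Theorem 4.5 determines the worst-case mixing time of the natural random walk on a class to be $(p!)^{1/2+o(1)}$. These lower bounds hold for binary variables and contexts of at most two variables.

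If members with the same factorization are identified, as they are for DAGs, the same counting gap holds with contexts of size $O(\log p)$ (Theorem 4.3). We also show that the "only if" direction of the equivalence criterion in [8] is false (Section 3.4). All models consist of strictly positive distributions. Proofs are in the appendices.

## 2. Related Work

Pensar et al. [19, Theorem 4] characterize equivalence of labeled DAGs by comparing one graph for each joint outcome. They also observe that equivalent labeled DAGs can have inequivalent underlying DAGs. Our Lemma 3.2 is the CStree case of one direction of their theorem, and we include a direct proof. Theorem 3.3 combines it with a context-specific form of Chickering's covered edge reversal [7]. These two statements are preparatory. Our contributions are the realization theorems and the bounds derived from them.

For staged trees, Görgen and Smith [11] traverse equivalence classes by local operations, Görgen et al. [10] enumerate equivalent trees by computer algebra, and Leonelli and Varando [14] give a partial graphical description. Alexandr et al. [1, Example 3.6] use a tree of the kind in Example 1.1 to show that a balanced CStree can have a non-perfect context graph. Rios et al. [21] learn CStrees with contexts of size at most two by sampling causal orders. We are not aware of earlier inapproximability results for the size of a CStree class.

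The orders compatible with one fixed factorization are the linear extensions of a poset. Counting them exactly is #P-hard [6], but the adjacent transposition walk mixes in polynomial time, which permits approximate counting [12]. Our bounds show that this breaks down when the factorization varies over a class. The different walk that reverses edges within a class of DAGs is studied in [5].

Our constraints are known in scheduling as AND/OR precedence constraints [17]. Their nonempty solution sets, read backwards, are the sets of basic words of antimatroids [13]. Encoding covering problems by such constraints is an idea used by Goldwasser and Motwani [9]. We add a construction that converts the size of a cover into the exponent of the number of solutions.

## 3. Equivalence Classes of CStrees

### 3.1. CStree models

Let $X_v$ have $d_v\ge2$ states, and let $\mathcal X$ be the set of joint outcomes. We identify a *context* $x_S$ with the set of outcomes extending it, and say that it *fixes* the variables in $S$.

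**Definition 3.1** ([8]). A *CStree* $\mathcal T=(\pi,\mathbf s)$ consists of a total order $\pi$ of $V$ and a *staging* $\mathbf s=(\mathbf s_v)_{v\in V}$. Each $\mathbf s_v$ partitions $\mathcal X$ into contexts, called the *stages* of $v$, that fix only predecessors of $v$. The model $\mathcal M(\mathcal T)$ consists of the strictly positive distributions for which the law of each $X_v$ given its predecessors is constant on every stage of $v$.

The *context size* of $\mathcal T$ is the largest number of variables fixed by a stage. As an input to an algorithm, a CStree is given by listing its order, state spaces and stage-defining contexts.

For $x\in\mathcal X$, let $\mathrm{pa}_x(v)$ be the set fixed by the stage of $v$ containing $x$. These parent sets define the *local graph* $G_x$. The staging and the family of local graphs determine each other. The *union graph* $\overline G_{\mathcal T}$ contains every edge that occurs in some $G_x$.

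Two CStrees are *Markov equivalent* if their models agree. The model and the order determine the staging, because two outcomes share a stage of $v$ exactly when the corresponding conditional laws of $X_v$ agree throughout the model. We therefore identify the class of $\mathcal T$ with the set $\Pi(\mathcal T)$ of its causal orders. We write $\mathrm{st}(\mathcal T)$ for the number of distinct stagings in the class, so

$$1\le \mathrm{st}(\mathcal T)\le|\Pi(\mathcal T)|\le p!.$$

### 3.2. The causal orders of a class

An *unshielded triple* is a path $a-b-c$ whose ends are nonadjacent. It is a *v-structure* if it is oriented $a\to b\leftarrow c$.

**Lemma 3.2** (cf. [19]). *For each $x\in\mathcal X$, the skeleton and v-structures of $G_x$ are determined by $\mathcal M(\mathcal T)$.*

Thus the member with order $\sigma$ is obtained by orienting every local skeleton according to $\sigma$. In particular, if $\mathcal T$ represents a DAG, then $\mathrm{st}(\mathcal T)$ is the number of DAGs equivalent to it.

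A *precedence constraint* $b\prec A$, where $A\neq\emptyset$ and $b\notin A$, requires $b$ to precede at least one element of $A$. A *system* is a set of such constraints, and its *solutions* are the total orders satisfying all of them. Its *rank* is the largest $|A|$.

Let $\Sigma(\mathcal T)$ be the system containing, for every unshielded triple $a-b-c$ of every local graph,

- $a\prec\{b\}$ and $c\prec\{b\}$, if the triple is a v-structure;
- $b\prec\{a,c\}$, otherwise.

**Theorem 3.3.** *The set $\Pi(\mathcal T)$ is the set of solutions of $\Sigma(\mathcal T)$. Any two members of a class have the same context size and are joined within the class by at most $\binom p2$ adjacent transpositions. Markov equivalence of CStrees is decidable in polynomial time.*

**Example 3.4.** In Example 1.1 the constraints are $1\prec\{2,3\}$, $1\prec\{2,4\}$ and $1\prec\{3,4\}$. The class consists of the twelve orders in which $1$ is first or second.

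### 3.3. Universality

A CStree *realizes* a system on $U\subseteq V$ if the restrictions to $U$ of the orders in $\Pi(\mathcal T)$ are exactly the solutions of the system. The following is a converse to Theorem 3.3.

**Theorem 3.5.** *Let $\Sigma$ be a satisfiable system of rank at most two on $n\ge3$ elements, and put $m=\lceil\log_2n\rceil$. There is a binary CStree on $n+4m+1$ variables, with $O(n^4)$ stages and context size at most $4m$, such that*

1. *it realizes $\Sigma$;*
2. *the stagings in its class correspond bijectively to the solutions of $\Sigma$;*
3. *the union graphs of distinct stagings are not Markov equivalent.*

More auxiliary variables allow arbitrary rank and context size two. Call $b\prec A$ *plain* if $A=\{a\}$ and $a$ occurs on the right of no other constraint. Let $\mathrm{wt}(\Sigma)$ be the sum of $|A|$ over the constraints that are not plain.

**Theorem 3.6.** *Every satisfiable system $\Sigma$ on $n$ elements is realized by a binary CStree of context size at most two on at most $n+10\,\mathrm{wt}(\Sigma)+3$ variables.*

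Both constructions take polynomial time, given the system and one solution. Theorem 3.5 also limits what an essential graph could record.

**Corollary 3.7.** *CStrees on $p$ labeled variables give $2^{\Theta(p^3)}$ distinct sets $\Pi(\mathcal T)$, and binary CStrees attain this order. Hence no graph on the variables with a bounded number of edge types can determine $\Pi(\mathcal T)$ for all CStrees.*

### 3.4. Minimal context graphs

Duarte and Solus attach a DAG to each *minimal context* of a CStree. They state that two CStrees are equivalent if and only if they have the same minimal contexts and the corresponding DAGs are Markov equivalent [8, Section 3.3].

The empty context is always among those compared. For $u$ preceding $v$, its graph omits $u\to v$ exactly when their axioms derive, from the stage relations, that $X_v$ is independent of $X_u$ given the other predecessors of $v$.

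**Lemma 3.8.** *The graph of the empty context is $\overline G_{\mathcal T}$.*

In Example 1.1, the orders $1234$ and $1243$ give equivalent CStrees. Their union graphs contain the unshielded triples $2\to3\to4$ and $2\to3\leftarrow4$, respectively. So the criterion is not necessary for equivalence. The same applies to its interventional extension [8, Section 4.3], which contains it as a special case.

The argument in [8] lifts a distribution from a d-connecting path to the tree. This fails here because the two edges of the path never occur in the same local graph. The example does not affect the sufficiency of the observational criterion.

Applying Theorem 3.5 to the empty system gives $n!$ inequivalent union graphs in one class. The failure can therefore be almost as large as possible.

**Corollary 3.9.** *For infinitely many $p$, some class of binary CStrees on $p$ variables contains $p!\,2^{-O(\log^2p)}$ members, no two of which satisfy the criterion of* [8].

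## 4. Counting and Sampling

### 4.1. Track systems

Our main lower bounds come from one family of systems. Its data are a nonempty finite set $\Omega$, a family $\mathcal E$ of nonempty subsets of $\Omega$, a number $k\ge1$ of *tracks*, and a relation specifying which tracks are *attached* to each $\omega\in\Omega$. Put

$$\nu=(|\Omega|+1)(k+1)+\sum_{E\in\mathcal E}|E|.$$

Choose integers $\ell\ge2$ and $L\ge(\nu\ell)^\ell$, and let $N=kL\ell$. Track $i$ has elements $u_{i,1},\dots,u_{i,L\ell}$, divided into $L$ consecutive *blocks* of length $\ell$. The *track system* is defined on these $N$ elements, the set $\Omega$, and one further element $g$. Its constraints are

- **(T1)** $g\prec E$ for each $E\in\mathcal E$;
- **(T2)** $\omega\prec\{u_{i,1}\}$ whenever track $i$ is attached to $\omega$;
- **(T3)** for $j<L\ell$, the constraint $u_{i,j}\prec\{u_{i,j+1}\}$ if $\ell\nmid j$, and $u_{i,j}\prec\{u_{i,j+1},g\}$ if $\ell\mid j$.

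The part of a track placed after $g$ is rigid, whereas blocks placed before $g$ can be shuffled. There are many solutions only if $g$ can come late.

For an order $\sigma$, let $S(\sigma)$ be the set of elements of $\Omega$ after $g$, and let $F(\sigma)$ be the number of track elements before $g$. For $S\subseteq\Omega$, let $\phi(S)$ be the fraction of tracks attached to no element of $S$. Call $S$ a *hitting set* if it meets every $E\in\mathcal E$.

Since the track system has weight at most $3N/\ell$, Theorem 3.6 realizes it on $p=N+O(N/\ell)$ variables. Implied constants in statements about track systems are absolute.

**Lemma 4.1.** *Let $\mathcal T$ realize a track system on $p=N+O(N/\ell)$ variables. Then $p!=N^{(1\pm O(1/\ell))N}$, and the following hold.*

1. *For each $\sigma\in\Pi(\mathcal T)$, the set $S(\sigma)$ is a hitting set and $F(\sigma)\le\phi(S(\sigma))N$.*
2. *For $0\le\theta\le1$, at most $N^{(\theta+O(1/\ell))N}$ members have $F(\sigma)\le\theta N$.*
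3. *For each hitting set $S$, at least $N^{(\phi(S)-O(1/\ell))N}$ solutions of the track system have $S(\sigma)=S$.*

### 4.2. Hardness of approximation

If a prior and a marginal likelihood are constant on a class, then so is the posterior. Given the class, the posterior probability of an edge direction is then the fraction of members having that direction. The next theorem concerns this fraction as well as the size of the class.

**Theorem 4.2.** *Fix $0<\varepsilon<1/2$. The following hold for binary CStrees of context size at most two.*

1. *It is NP-hard to distinguish $|\Pi(\mathcal T)|\le(p!)^{\varepsilon}$ from $|\Pi(\mathcal T)|\ge(p!)^{1-\varepsilon}$.*
2. *Given adjacent vertices $a,b$ of $\overline G_{\mathcal T}$, it is NP-hard to distinguish whether the fraction of members with $a\to b$ is at most $\varepsilon$ or at least $1-\varepsilon$.*
3. *Unless NP = RP, no randomized polynomial-time algorithm samples from every such class within total variation distance $0.99$ of uniform.*

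The hardness does not depend on counting several orders for the same staging.

**Theorem 4.3.**

1. *Fix $0<\varepsilon<1/2$. For binary CStrees of context size at most $4\lceil\log_2p\rceil$, it is NP-hard to distinguish $\mathrm{st}(\mathcal T)\le(p!)^{\varepsilon}$ from $\mathrm{st}(\mathcal T)\ge(p!)^{1-\varepsilon}$.*
2. *For binary CStrees of context size at most two, $\mathrm{st}(\mathcal T)\le2^{8p}$. Computing it is #P-hard, and approximating it within a factor $2^{cp}$ is NP-hard for some constant $c>0$.*

**Remark 4.4.** Context size two is the smallest at which these counts are hard. With context size at most one, all stages of a variable fix the same set, so the CStree represents a rooted forest. By Theorem 3.3, its stagings correspond to choices of a root in each component. The hook length formula for forests then gives $|\Pi(\mathcal T)|$ in polynomial time.

### 4.3. The swap walk

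For $p\ge2$, the *swap walk* on $\Pi(\mathcal T)$ stays in place with probability $1/2$. Otherwise it chooses two consecutive positions uniformly and exchanges their entries if the result lies in the class. It is symmetric and, by Theorem 3.3, irreducible. Let $t_{\rm mix}$ be the time it needs to come within total variation distance $1/4$ of uniform from the worst starting point.

**Theorem 4.5.** *Every CStree satisfies $t_{\rm mix}=O(p^5\sqrt{p!})$. For every $\varepsilon>0$, there are binary CStrees of context size at most two, with $p$ arbitrarily large, for which $t_{\rm mix}\ge(p!)^{1/2-\varepsilon}$.*

## 5. Discussion

Equivalence of CStrees can be tested efficiently, and each class is connected by local moves. Three other features of the DAG theory do not extend: invariance of the v-structures of the union graph, description of the causal orders by one graph, and, under standard complexity assumptions, efficient counting and sampling. The exponents of $p!$ in Theorems 4.2, 4.3 and 4.5 cannot be improved.

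These are worst-case results, and we make no claim about the classes that arise from typical data. It would be useful to find structural conditions under which the swap walk mixes rapidly. We have also not determined the best constant $c$ in Theorem 4.3.

## Appendix A. Proofs for Section 3

**Proof of Lemma 3.2.** Fix $x$. Call $C\subseteq V\setminus\{a,c\}$ a *separator* of $a,c$ if every distribution in the model satisfies $X_a\perp X_c\mid X_C=x_C$. Separators depend only on the model, so it suffices to prove two claims.

(i) The vertices $a,c$ have a separator exactly when they are nonadjacent in $G_x$.

(ii) Let $a-b-c$ be unshielded in $G_x$. If it is a v-structure, no separator contains $b$. Otherwise every separator contains $b$.

Suppose $a,c$ are nonadjacent, with $a$ preceding $c$. Let $C$ consist of the other predecessors of $c$. All outcomes extending $x_C$ lie in one stage of $c$, so $C$ is a separator.

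For the remaining assertions, define functions of $y\in\mathcal X$ by

$$\chi_v=\mathbf 1\{y_v=x_v\},\qquad \bar\chi_v=\chi_v-1/d_v,\qquad s_v=\prod_{u\in\mathrm{pa}_x(v)}\chi_u.$$

For $B\subseteq V$, the distribution $P_B=|\mathcal X|^{-1}\prod_{v\in B}(1+s_v\bar\chi_v)$ lies in $\mathcal M(\mathcal T)$. Indeed, it is positive and differs from the uniform distribution only in the conditional law on one stage of each $v\in B$.

Let $\mathbb E$ set $y_C=x_C$ and average uniformly over the coordinates outside $C\cup\{a,c\}$. Under $P_B$, the law of $(X_a,X_c)$ given $x_C$ is proportional to $Q=\mathbb E\prod_{v\in B}(1+s_v\bar\chi_v)$. Below, $\lambda$ and $\lambda'$ denote positive constants.

- If $a\to c$, take $B=\{c\}$. Then $Q=1+\lambda\chi_a\bar\chi_c$.
- If $a\to b\leftarrow c$ and $b\in C$, take $B=\{b\}$. Then $Q=1+\lambda\chi_a\chi_c$.
- If $a\to b\to c$ is unshielded and $b\notin C$, take $B=\{b,c\}$. Since $\mathbb E\bar\chi_b=0$ and $\mathbb E[\chi_b\bar\chi_b]>0$, we get $Q=1+\lambda\bar\chi_c+\lambda'\chi_a\bar\chi_c$.
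- If $a\leftarrow b\to c$ is unshielded and $b\notin C$, take $B=\{a,c\}$. Then
$$Q=1+\mathbb E[s_a]\bar\chi_a+\mathbb E[s_c]\bar\chi_c+\mathbb E[s_as_c]\bar\chi_a\bar\chi_c.$$
Both $s_a$ and $s_c$ contain the factor $\chi_b$, so $\mathbb E[s_as_c]\ge d_b\,\mathbb E[s_a]\mathbb E[s_c]>0$.

For nonconstant functions $f(y_a)$ and $h(y_c)$, the expression $1+\kappa_1f+\kappa_2h+\kappa_3fh$ factors into functions of $y_a$ and $y_c$ only if $\kappa_3=\kappa_1\kappa_2$. This fails in all four cases, so $C$ is not a separator. Up to exchanging $a$ and $c$, these cases prove (i) and (ii). ∎

**Proof of Theorem 3.3.** By Lemma 3.2, equivalent CStrees have the same system $\Sigma=\Sigma(\mathcal T)$. Hence every order in the class solves $\Sigma$. We prove the converse in two steps.

*Step 1: solutions are connected.* Let $\pi$ and $\sigma$ be solutions. We transform $\pi$ into $\sigma$ in phases $t=1,\dots,p$. Before phase $t$, the last $t-1$ entries agree with those of $\sigma$. During the phase, the $t$-th last entry $v$ of $\sigma$ moves right into its place by adjacent transpositions.

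Moving $v$ right could violate only a constraint $v\prec A$. Since $\sigma$ is a solution, $A$ contains one of the last $t-1$ entries, and these remain after $v$. So every intermediate order is a solution. Each move removes an inversion relative to $\sigma$, so there are at most $\binom p2$ moves.

*Step 2: a transposition preserves the model.* Let $a$ immediately precede $b$ in the order of a CStree, and suppose that exchanging them gives a solution of its system. We claim that

$$a\in\mathrm{pa}_x(b)\quad\Longrightarrow\quad \mathrm{pa}_x(b)=\mathrm{pa}_x(a)\cup\{a\}.\tag{2}$$

A parent $c\ne a$ of $b$ that is not a parent of $a$ would give a v-structure, and hence $a\prec\{b\}$. A parent $c$ of $a$ that is not a parent of $b$ would give $a\prec\{b,c\}$. The exchanged order violates both constraints, which proves (2).

By (2), a stage of $b$ that fixes $a$ and contains $x$ equals $s\cap\{X_a=x_a\}$, where $s$ is the stage of $a$ containing $x$. Call such an $s$ *shared*. Let $x'$ differ from $x$ only at $a$. Its stage of $b$ must also fix $a$, since otherwise that stage would contain $x$. Thus $s\cap\{X_a=i\}$ is a stage of $b$ for every state $i$.

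For each shared $s$, make $s$ a single stage of $b$, and make the sets $s\cap\{X_b=j\}$ stages of $a$. Keep all other stages. The result is a CStree for the exchanged order, with the same context size.

On a shared stage, both trees give $(X_a,X_b)$ an arbitrary positive joint table whose parameters occur nowhere else. All other factors are unchanged. The models therefore agree. Applying Step 2 along the path of Step 1 proves the first two assertions.

The edges among three vertices of $G_x$ depend only on their three stages at $x$. So $\Sigma$ can be computed by inspecting triples of intersecting stages. To test equivalence with $(\pi',\mathbf s')$, check that $\pi'$ solves $\Sigma$, carry out the transpositions, and compare the stagings. Step 2 preserves the number of parameters, which bounds the number of stages, so this takes polynomial time. ∎

**Proof of Theorem 3.5.** Let $U$ be the ground set and let $\pi$ be a solution. Add a set $W$ of $3m$ variables and a set $Z=\{z_0,\dots,z_m\}$. Place them before $\pi$, and give each a single stage. Choose distinct subsets $B(v)\subseteq\{1,\dots,m\}$ for $v\in U$. Form the following DAGs on $Z\cup U$, each having only the listed edges:

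(a) for each $b\prec\{a,c\}$ in $\Sigma$, the path $a-b-c$ oriented by $\pi$, which is not a v-structure;

(b) for each $b\prec\{a\}$ in $\Sigma$, the graph $b\to a\leftarrow z_0$;

(c) for each pair in $U$, the edge between them oriented by $\pi$;

(d) one graph with the edges $z_j\to v$ for all $v\in U$ and $j\in B(v)$.

There are at most $(n^3-n)/2+1\le2^{3m}$ graphs. Assign them to distinct outcomes of $X_W$, and assign the empty graph to the other outcomes. A stage of $v\in U$ fixes $X_W$ and the parents of $v$ in the assigned graph. This defines a CStree of the stated size. Its local graphs are the assigned graphs together with all edges from $W$ to $U$.

We now list the constraints of this tree. Every edge leaving an auxiliary variable forms a v-structure with an edge leaving another variable in $W$. So each auxiliary variable must precede its children. This also satisfies every triple whose middle vertex is auxiliary or whose ends are both auxiliary. A triple with one end in $W$ and the other in $U$ is shielded. The remaining unshielded triples are those in (a) and (b), and on $U$ they impose exactly $\Sigma$. Theorem 3.3 gives (1).

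The edges at auxiliary variables have the same direction in every member. By (c), any two elements of $U$ are adjacent in some local graph. Hence two members have the same staging exactly when they order $U$ alike, which gives (2).

Finally, let $u,v\in U$ be distinct. After exchanging their names if necessary, choose $j\in B(v)\setminus B(u)$. In every union graph, $u-v\leftarrow z_j$ is unshielded, and it is a v-structure exactly when $u$ precedes $v$. So the v-structures determine the order of $U$, which gives (3). ∎

The proof of Theorem 3.6 uses two lemmas.

**Lemma A.1.** *A constraint $b\prec A$ with $|A|=h\ge2$ can be replaced by $h-1$ constraints of rank two, using $h-2$ new elements, so that the new solutions restrict exactly to the old ones.*

*Proof.* If $h\ge3$, choose $a\in A$, add an element $o$, and use $b\prec\{a,o\}$ and $o\prec A\setminus\{a\}$. Together these imply $b\prec A$. To extend an old solution, put $o$ first if $b$ precedes $a$, and directly after $b$ otherwise. Now induct on $h$. ∎

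A *switching graph* is a directed graph together with vertex-disjoint undirected paths on two or three of its vertices, called *switches*. An order is *admissible* if it respects all arcs and no three-vertex switch has its middle vertex last among the three.

**Lemma A.2.** *Let a switching graph on $U$ have an admissible order. Let $\mu$ count the arcs whose head lies on a switch or has in-degree at least two. There is a binary CStree of context size at most two, with at most $2\mu+3$ additional variables, such that:*

1. *its causal orders restrict exactly to the admissible orders of $U$;*
2. *each switch edge occurs in the union graph, and two members have the same staging exactly when they orient all switch edges alike;*
3. *the same three auxiliary variables occupy the first three positions in every member, and a vertex that meets no arc and lies on a two-vertex switch can be moved to any position after these three.*

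*Proof.* Suppose the counted arcs into $v$ come from $u_1,\dots,u_d$, where $d\ge1$. Replace them by new vertices $h_0,\dots,h_d$ and arcs

$$h_{j-1}\to h_j\leftarrow u_j\quad(1\le j\le d),\qquad h_d\to v.$$

Doing so for every such $v$ adds at most $2\mu$ vertices. Call the resulting switching graph $D$. Its admissible orders restrict to admissible orders of $U$. Every admissible order of $U$ extends, by inserting $h_0,\dots,h_d$ just before $v$. Fix an admissible order $\pi$ of $D$.

Add vertices $z,z',w$. Let $G^1$ consist of the arcs of $D$, the arcs $z\to w\leftarrow z'$, and arcs from $w$ to every source of $D$ and every switch vertex. Obtain $G^0$ from $G^1$ by deleting the arcs $h_d\to v$ into switch vertices and adding the switch edges, oriented by $\pi$. Both graphs respect the order $z,z',w,\pi$.

A vertex outside the switches has the same parents in both graphs, and has at most two. In either graph, a switch vertex has the parent $w$ and at most one other. There is therefore a binary CStree of context size at most two with $G_x=G^{x_w}$: the stages of a switch vertex first fix $w$, and then its other parent if it has one.

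We claim that its causal orders are exactly

$$z,z',w,\sigma\quad\text{and}\quad z',z,w,\sigma,\qquad\text{with }\sigma\text{ admissible for }D.\tag{3}$$

First, every causal order respects the arcs of $G^1$. We prove this for the arcs into $v$, by induction along $G^1$. If $v$ has two parents, they are nonadjacent by construction, so both arcs lie in a v-structure. If $v$ has one parent $u$, then $u\notin\{z,z'\}$, so $u$ has a parent $u'$. The triple $u'\to u\to v$ is unshielded and gives $u\prec\{u',v\}$. Since $u'$ precedes $u$ by induction, $u$ precedes $v$.

Every vertex of $D$ descends from $w$ in $G^1$. Moreover, each three-vertex switch is an unshielded triple of $G^0$ that is not a v-structure. Hence every causal order has the form (3).

Conversely, an order of the form (3) respects $G^1$ and changes only switch edges in $G^0$. Before and after this change, a switch vertex has as parents $w$ and at most one neighbor on its switch. These are adjacent, so the vertex is not the center of a v-structure. All other vertices keep their parents. Both local graphs thus keep their v-structures, and Theorem 3.3 proves the claim.

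The three assertions follow from (3) and the description of the local graphs. ∎

**Proof of Theorem 3.6.** Apply Lemma A.1 to reduce the rank to at most two. Represent $b\prec\{a\}$ by the arc $b\to a$. Represent $b\prec\{a,c\}$ by a new switch $a'-b'-c'$ and the arcs $b\to b'$, $a'\to a$ and $c'\to c$.

In an admissible order, $b'$ precedes $a'$ or $c'$, so $b$ precedes $a$ or $c$. Conversely, take a solution in which, say, $b$ precedes $a$. Put $c'$ at the front, and put $b',a'$ directly after $b$. Doing this for each switch gives an admissible order. Lemma A.2 now supplies the CStree.

An arc from a plain constraint is not counted in $\mu$. Any other rank-one constraint costs at most two variables. A constraint with $|A|=h\ge2$ costs $h-2$ elements, $3(h-1)$ switch vertices, and at most $6(h-1)$ further vertices in Lemma A.2. This is at most $10h$, which proves the bound. ∎

**Proof of Corollary 3.7.** There are at most $p^3$ constraints of rank at most two, so Theorem 3.3 gives the upper bound.

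For the lower bound, split an even number $n=p-O(\log p)$ of elements into halves $U_1,U_2$. Consider the $\Theta(n^3)$ constraints $b\prec\{a,c\}$ with $b\in U_1$ and distinct $a,c\in U_2$. Every subset of them is satisfied by placing $U_1$ first. An order of the form

$$U_1\setminus\{b\},\ a,\ c,\ b,\ U_2\setminus\{a,c\}$$

violates $b\prec\{a,c\}$ and none of the others. Distinct subsets therefore have distinct solution sets. Realize them by Theorem 3.5, adding isolated variables to reach $p$.

The last assertion follows because there are only $2^{O(p^2)}$ graphs with a bounded number of edge types. ∎

**Proof of Lemma 3.8.** Let $u$ precede $v$, and let $C$ consist of the other predecessors of $v$. Suppose no stage of $v$ fixes $u$. The weak union and specialization axioms of [8] give $X_v\perp X_u\mid X_C=x_C$ for every $x_C$, and absorption gives $X_v\perp X_u\mid X_C$.

If some stage of $v$ fixes $u$, this relation fails in the model, by claim (i) in the proof of Lemma 3.2. The axioms are sound for positive distributions, so they cannot derive it. ∎

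## Appendix B. Proofs for Section 4

**Proof of Lemma 4.1.** The choice of $L$ gives $N^{1/\ell}\ge\nu\ell\ge2$. Hence $k+1$, $\ell$ and every absolute constant are at most $N^{O(1/\ell)}$. The estimate for $p!$ follows from $(N/e)^N\le p!\le p^p$.

(1) The set $S(\sigma)$ is a hitting set by (T1). If $u_{i,j}$ follows $g$ and $j<L\ell$, then (T3) forces $u_{i,j+1}$ to follow $u_{i,j}$. So the elements of a track that follow $g$ form a final segment of that track and appear in their natural order. By (T2), a track attached to an element of $S(\sigma)$ lies entirely after $g$.

(2) For each position of $\sigma$, record the track number if the position holds a track element after $g$, and record a blank otherwise. Then list the occupants of the blanks. By the previous paragraph, this determines $\sigma$. There are at most $\theta N+p-N$ blanks, so the number of orders is at most

$$(k+1)^p\,p^{\theta N+p-N}\le N^{(\theta+O(1/\ell))N}.$$

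(3) Put $f=\phi(S)N$. Arrange the elements in five consecutive parts:

- the set $\Omega\setminus S$;
- the $f$ elements of tracks not attached to $S$, in any order that keeps the elements of each block in their natural relative order;
- the element $g$;
- the set $S$;
- the remaining tracks, each in its natural order.

All such orders satisfy (T1)–(T3). Since $(f/N)^f\ge e^{-N}$, their number is at least

$$\frac{f!}{(\ell!)^{f/\ell}}\ge\Big(\frac f{e\ell}\Big)^f\ge N^f(e^2\ell)^{-N}\ge N^{(\phi(S)-O(1/\ell))N}.\qquad∎$$

**Proof of Theorem 4.2.** We use the hardness of set cover [4] in its hitting set form. For every constant $K>1$, given $(\Omega,\mathcal E,t)$ with $1\le t\le|\Omega|$, it is NP-hard to distinguish the following cases.

- YES: some hitting set has size at most $t$.
- NO: every hitting set has size at least $Kt$.

Fix $\ell$ sufficiently large in terms of $\varepsilon$, and take $K=\ell^2$ and $\Omega=\{1,\dots,n\}$.

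*The tracks.* Choose a prime $q$ with $\ell n\le q\le2\ell n$, and put $r=\lceil q/(\ell t)\rceil$. Then $1/(\ell t)\le r/q\le2/(\ell t)$. Index $k=q^2$ tracks by $(\alpha,\beta)\in\mathbb F_q^2$. Attach track $(\alpha,\beta)$ to $\omega$ when $\alpha\omega+\beta\in\{0,\dots,r-1\}$ modulo $q$.

For a uniformly random track, these events are pairwise independent. The number of elements of $S$ to which the track is attached therefore has mean $\lambda=|S|r/q$ and variance at most $\lambda$. The union bound and Chebyshev's inequality give

$$|S|\le t\ \Rightarrow\ \phi(S)\ge1-2/\ell,\qquad |S|\ge\ell^2t\ \Rightarrow\ \phi(S)\le1/\ell.\tag{4}$$

*The CStree.* Take $L=(\nu\ell)^\ell$, which is polynomial in the input size because $\ell$ is fixed. The track system has the explicit solution given by $S=\Omega$ in the proof of Lemma 4.1. Form its switching graph as in the proof of Theorem 3.6. Add a vertex $g'$ and the switch $g-g'$, and apply Lemma A.2. The resulting CStree $\mathcal T$ realizes the track system on $p=N+O(N/\ell)$ variables.

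(1) In a NO instance, (4) and Lemma 4.1(1) give $F(\sigma)\le N/\ell$ for every member. Lemma 4.1(2) then gives $|\Pi(\mathcal T)|\le(p!)^{O(1/\ell)}$. In a YES instance, (4) and Lemma 4.1(3) give $|\Pi(\mathcal T)|\ge(p!)^{1-O(1/\ell)}$. This proves (1) for large $\ell$.

(2) Let $\sigma$ be uniform on $\Pi(\mathcal T)$. In a YES instance, parts (2) and (3) of Lemma 4.1 give an absolute constant $C$ such that

$$\Pr\{F(\sigma)\le(1-C/\ell)N\}\le N^{-N/\ell}\le2^{-N}.\tag{5}$$

Condition on the relative order of all variables except $g'$. By Lemma A.2(3), the position of $g'$ is uniform over $p-3$ slots. The number of these slots before $g$ lies between $F(\sigma)$ and $F(\sigma)+p-N$. Hence, in either kind of instance,

$$\Pr\{g'\to g\}=\mathbb E[F(\sigma)]/N\pm O(1/\ell).$$

This is $O(1/\ell)$ in a NO instance and, by (5), is $1-O(1/\ell)$ in a YES instance.

(3) Take $\ell\ge C+1$. In a YES instance, (4), (5) and Lemma 4.1(1) show that $S(\sigma)$ is a hitting set of size less than $\ell^2t$ with probability at least $1-2^{-N}$. The assumed sampler would produce such a set with probability at least $0.01-2^{-N}$. The set can be checked in polynomial time and does not exist in a NO instance. Repeating a constant number of times gives NP = RP. ∎

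**Proof of Theorem 4.3.** (1) Take the track system of the preceding proof, reduce its rank by Lemma A.1, and apply Theorem 3.5. The resulting CStree realizes it on $N+O(\nu+\log N)=N+O(N/\ell)$ variables. By Theorem 3.5(2), $\mathrm{st}(\mathcal T)$ is at least the number of solutions of the track system. It is also at most $|\Pi(\mathcal T)|$. So (4) and Lemma 4.1 give the same gap as before.

(2) A binary stage fixing at most two variables contains at least a quarter of the outcomes. Each variable therefore has at most four stages, and at most eight parents in the union graph. A staging in the class is determined by an orientation of this graph, so $\mathrm{st}(\mathcal T)\le2^{8p}$.

Let $H$ be a graph. Make a switch $a_v-b_v$ for each vertex $v$, and arcs $b_u\to a_v$ and $b_v\to a_u$ for each edge $uv$. For an admissible order, let $I$ be the set of $v$ such that $a_v$ precedes $b_v$. The set $I$ is independent, since an edge $uv$ within it would force

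$$b_u<a_v<b_v<a_u<b_u.$$

Conversely, every independent set $I$ arises from the admissible order

$$(b_v)_{v\notin I},\quad(a_v)_{v\in I},\quad(b_v)_{v\in I},\quad(a_v)_{v\notin I}.$$

By Lemma A.2, we obtain a CStree on $O(|V(H)|+|E(H)|)$ variables whose stagings correspond bijectively to the independent sets of $H$. Counting these is #P-hard [20].

For approximation we use a standard blow-up, as in [16]. By [3, 18], there are constants $\Delta$ and $\gamma>0$ with the following property. Given an $n$-vertex graph of maximum degree at most $\Delta$ and an integer $t$, it is NP-hard to distinguish independence number $\alpha\le t$ from $\alpha\ge t+\gamma n$.

Replace each vertex by $r=\lceil2/\gamma\rceil$ nonadjacent copies, and each edge by a complete bipartite graph. The new graph has between $2^{r\alpha}$ and $2^{r\alpha+n}$ independent sets. The two cases therefore differ by a factor of at least $2^n$, while the corresponding CStree has $p=O(n)$ variables. ∎

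**Proof of Theorem 4.5.** We use two standard bounds for a lazy, symmetric, irreducible walk on a finite set $\Pi$ [15, Chapters 7, 12 and 13].

- *Canonical paths.* Suppose every ordered pair of states is joined by a chosen path of length at most $\Lambda$. Suppose each transition used has probability at least $\eta$ and lies on at most $M$ paths. Then $t_{\rm mix}\le\big\lceil\frac{\Lambda M}{\eta|\Pi|}\log(4|\Pi|)\big\rceil$.
- *Bottlenecks.* If $0<|R|\le|\Pi|/2$ and every transition leaving $R$ enters $R_0$, then $t_{\rm mix}\ge|R|/(4|R_0|)$.

*Upper bound.* Join $\pi$ to $\sigma$ by the path from Step 1 of the proof of Theorem 3.3. Fix a directed transition and a phase $t$ in which it is used. The transition identifies the entry moving right and the last $t-1$ entries. It thus determines the last $t$ entries of $\sigma$, leaving at most $(p-t)!$ choices for $\sigma$. The other $p-t$ entries still have their relative order from $\pi$, leaving at most $p!/(p-t)!$ choices for $\pi$.

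Summing over $t$, at most $p\cdot p!$ paths use the transition. There are also only $|\Pi|^2$ paths in total, so we may take

$$M=\min\{p\cdot p!,\ |\Pi|^2\}\le|\Pi|\sqrt{p\cdot p!}.$$

With $\Lambda=\binom p2$ and $\eta=1/(2p-2)$, the first bound gives $t_{\rm mix}=O(p^5\sqrt{p!})$.

*Lower bound.* Take $\Omega=\{1,2\}$, $\mathcal E=\{\Omega\}$ and two tracks, with track $i$ attached only to $i$. Realize this track system by Theorem 3.6. Divide the class into $R_1$, $R_2$ and $R_0$ according to whether $S(\sigma)$ is $\{1\}$, $\{2\}$ or $\{1,2\}$. The corresponding values of $\phi$ are $1/2$, $1/2$ and $0$. Lemma 4.1 gives

$$|R_1|,|R_2|\ge(p!)^{1/2-O(1/\ell)},\qquad |R_0|\le(p!)^{O(1/\ell)}.$$

An adjacent transposition changes the relative order of only one pair, so no transition joins $R_1$ to $R_2$. Applying the bottleneck bound to the smaller of these two sets gives $t_{\rm mix}\ge(p!)^{1/2-O(1/\ell)}$. Choose $\ell$ large in terms of $\varepsilon$, and let $L$ grow. ∎
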